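# The Value of One More Feature: A Sharp Limit for Dropout with Many Conditionally Independent Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature dropout is used to keep a neural additive model from relying on a single feature. Kim et al. support this use by proving, for Gaussian features, that the accuracy gap between a multi-feature and a single-feature model increases with the dropout rate on $[0,\frac12]$. We determine how far this result extends when there are many features. We assume balanced binary labels and conditionally independent features, with otherwise arbitrary distributions. Our main inequality states that the losses in Bayes accuracy from deleting each feature in turn sum to at most $1/\sqrt{2\pi e}$ plus the advantage of the best single feature over guessing. The same argument gives $\mathrm{TV}(P^{n+1},Q^{n+1})-\mathrm{TV}(P^n,Q^n)\le\sqrt{2/(\pi e)}/n$ for all $P,Q$ and $n\ge1$. Both constants are optimal. Under the convention of Kim et al. that a fully dropped input is an error, it follows that their range $[0,\frac12]$ holds for all such distributions with at least ten features. As the number of features grows, the largest valid endpoint tends to $1-\sqrt{2/(\pi e)}\approx0.516$. Rare binary features show that it can go no further.

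## 1 Introduction

Additive models explain a prediction by splitting it into one term per feature. When several features carry similar information, equally accurate models can split it very differently. It is therefore useful to know how much accuracy can depend on individual features, and how it changes when features are removed.

Recently, Kim et al. [1] studied this issue for the neural additive model (NAM) [2]. Their framework, BayesNAM, drops each feature with probability $\tau$ during training. They prove that, for $k\ge3$ identically distributed Gaussian features, the gap in optimal accuracy between using $k$ features and using one increases on $\tau\in[0,\frac12]$. Their plots suggest that the range widens with $k$ and reaches $[0,0.9]$ at $k=100$.

In this paper, we find the limit of this range. The problem reduces to bounding the total accuracy lost by deleting the features one at a time. For Gaussian features this is a short calculation. In general, the log-likelihood ratio may be lattice-valued or dominated by rare large values, and no normal approximation is available. We obtain the exact constant by constructing a path of distributions along which every likelihood dominates a Gaussian curve.

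Our contributions, for balanced labels and conditionally independent features, are the following:

- We bound the total leave-one-out importance with an optimal constant. We also find the optimal constant for the gain from one more observation in an equal-prior binary test.
- Keeping the scoring convention of [1], we extend the range $[0,\frac12]$ to arbitrary, non-identical feature distributions for $k\ge10$.
- We construct matching examples. As $k\to\infty$, the largest valid dropout rate tends to $1-\sqrt{2/(\pi e)}\approx0.516$ over all distributions, and to $1-1/\sqrt{2\pi e}\approx0.758$ over the Gaussian models of [1].

## 2 Related Work

### 2.1 Feature Dropout and Feature Importance

Agarwal et al. [2] introduced NAMs and trained them with feature dropout. Wager et al. [3] showed that dropout preserves the Bayes decision boundary in a Poisson topic model, and our setting has the same property. Leave-one-out importance is a standard tool [4], and its Bayes-accuracy version appears in [5].

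The closest result is Theorem 1 of [1], whose proof uses estimates specific to the normal distribution function. In contrast, we treat the slope of the accuracy curve as a total importance and maximize it over all feature distributions.

### 2.2 Information in Additional Observations

Le Cam [6] asked how much information additional observations carry. Helgeland [7] obtained deficiency bounds of order $1/n$ for one-parameter exponential families, where the number $\sqrt{2/(\pi e)}$ already appears. Mammen [8] proved this order under dimensionality conditions. He also showed that, among asymptotically Gaussian experiments, the gain is smallest for the Gaussian family and largest for the binomial family. Thus the order $1/n$ and the extremal role of lattice examples are known phenomena.

Deficiency covers all priors and losses, whereas we treat only equal-prior testing. For that problem, our bound has the optimal constant, holds at every sample size, and needs no regularity. Recent work estimates the total variation between product measures [9] and determines it up to universal factors [10]. Estimates of that kind do not control the small differences studied here.

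Our proof uses a Margulis–Russo derivative formula [11], [12]. It also borrows the idea behind Lubell's chain argument [13]: an increasing path enters an increasing set at most once. The new ingredient is the path itself.

## 3 Methodology

In Section 3.1, we express the slope of the accuracy gap through the total importance. In Section 3.2, we bound that quantity and apply the bound to feature dropout. Throughout, $\varphi$ and $\Phi$ are the standard normal density and distribution function, and
$$c=2\varphi(1)=\sqrt{2/(\pi e)}=0.483941\ldots$$

### 3.1 Rethinking the Accuracy Gap

A *data model* consists of a uniform label $y\in\{-1,1\}$ and features $x_1,\dots,x_k$ that are independent given $y$. Feature $x_i$ has law $P_i$ if $y=1$ and $Q_i$ if $y=-1$. For $T\subseteq[k]$, let
$$D(T)=\mathrm{TV}\Big(\bigotimes_{i\in T}P_i,\ \bigotimes_{i\in T}Q_i\Big),$$
where $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. The Bayes accuracy from the features in $T$ is $(1+D(T))/2$. Define
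$$g_i=D([k])-D([k]\setminus\{i\}),\qquad I=\sum_{i=1}^k g_i,\qquad d=\max_i D(\{i\}).$$
Deleting feature $i$ costs $g_i/2$ in accuracy. We call $I$ the *total importance*.

Feature dropout retains a random set $T$ that contains each feature independently with probability $\rho=1-\tau$. The mapping functions $f_i=\ln(dP_i/dQ_i)$ make $\operatorname{sign}\sum_{i\in T}f_i(x_i)$ Bayes optimal for all nonempty $T$ at once, with ties broken arbitrarily. As in [1], we count $T=\emptyset$ as an error. The optimal accuracies with all features and with the best single feature are then
$$\mathcal P(k,\tau)=\frac{1-\tau^k+\mathbb E D(T)}{2},\qquad \mathcal P(1,\tau)=\frac{\rho(1+d)}{2}.$$
For $x_i\sim\mathcal N(\lambda y,\sigma^2)$, these are the quantities of [1]. Write $\Delta\mathcal P=\mathcal P(k,\tau)-\mathcal P(1,\tau)$. Since $\mathbb E D(T)\ge\rho d$, we have $\Delta\mathcal P\ge(\tau-\tau^k)/2\ge0$. It remains to understand monotonicity.

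**Lemma 1.** *Let $\tau<1$. Consider the masked model, in which each feature is independently replaced by a new blank symbol with probability $\tau$. Its largest single-feature distance is $\rho d$, and its total importance $\tilde I$ satisfies*
$$2\,\frac{\partial}{\partial\tau}\Delta\mathcal P=1+d-k\tau^{k-1}-\frac{\tilde I}{\rho}.\tag{1}$$

*Proof.* The mask is visible and independent of $y$. Hence a set $T'$ of masked features has distance $\mathbb E D(T\cap T')$. This gives the first claim, and also
$$\tilde I=\sum_i\mathbb E[D(T)-D(T\setminus\{i\})]=\rho\,\frac{\partial}{\partial\rho}\mathbb E D(T).$$
Differentiating $\Delta\mathcal P$ gives (1). ∎

### 3.2 Bounding the Total Importance

**Theorem 1. (The Value of One More Feature)**

*(a) Every data model satisfies $I\le c+d$.*

*(b) For all probability measures $P,Q$ on a common space and all $n\ge1$,*
$$\mathrm{TV}(P^{n+1},Q^{n+1})-\mathrm{TV}(P^n,Q^n)\le\frac cn.$$

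*(c) Let $0<z<\infty$. Along any sequence of data models in which $d\to0$ and the Bayes accuracy tends to $\Phi(z)$, we have $\limsup I\le2z\varphi(z)$.*

*Sketch of proof.* For each feature, we construct a path of distributions indexed by $\theta\in\mathbb R$. It passes through $Q_i$ at $0$ and $P_i$ at $1$, and it moves mass only toward larger likelihood ratios. Along it, the probability of each outcome dominates a Gaussian function of $\theta$ with the same values at $0$ and $1$.

The probability that the Bayes classifier predicts $+1$ increases along the path, by at most $1$ in total. Up to a correction for strong features, feature $i$ contributes at least $g_i$ times
$$\min_{\gamma>0}\int_{\mathbb R}e^{\gamma\theta(1-\theta)}\,d\theta=\min_{\gamma>0}e^{\gamma/4}\sqrt{\pi/\gamma}=\frac1c.$$
*(The complete proof is in the Supplements.)*

**Theorem 2. (Feature Dropout Widens the Gap for Arbitrary Distributions)** *For every data model and every $\tau\in[0,1)$,*
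$$2\,\frac{\partial}{\partial\tau}\Delta\mathcal P\ \ge\ 1-\frac{c}{1-\tau}-k\tau^{k-1}.\tag{2}$$
*In particular, $\Delta\mathcal P$ is strictly increasing on $[0,\frac12]$ if $k\ge10$, and on $[0,0.516]$ if $k\ge20$.*

*Proof.* Theorem 1(a), applied to the masked model, gives $\tilde I\le c+\rho d$. Substituting in (1) cancels $d$ and gives (2).

The right side of (2) decreases in $\tau$. For $\tau\le\frac23$, it is nondecreasing in $k\ge2$. It therefore suffices to check
$$1-2c>0.032>10\cdot2^{-9},\qquad 1-\frac{c}{0.484}>10^{-4}>20\,(0.516)^{19}.\qquad∎$$

Some restriction on $k$ is needed. Suppose that each of three features reveals $y$ with probability $0.4$ and is otherwise uninformative. At $\tau=\frac12$, (1) equals $1.4-0.75-0.768<0$.

## 4 Examples

We now show that these results cannot be improved for large $k$. Let $\tau_k$ be the largest $t\le1$ such that $\Delta\mathcal P$ is nondecreasing on $[0,t]$ in every data model with $k$ features.

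### 4.1 Identifying the Worst-Case Data Model

Fix $\alpha>\beta>0$ and $\rho\in(0,1]$. For large $k$, consider rare binary features with
$$\mathbb P(x_i=1\mid y=1)=\frac{\alpha}{\rho k},\qquad \mathbb P(x_i=1\mid y=-1)=\frac{\beta}{\rho k}.\tag{3}$$
After dropout at rate $1-\rho$, the number of visible ones is nearly Poisson. We choose $\alpha$ and $\beta$ so that some count $m$ is almost equally likely under both labels. One more visible one then breaks a near tie.

**Theorem 3. (Rare Binary Features Attain the Bounds)**

*(a) For each $z>0$, some sequence of models with identically distributed binary features has $d\to0$, Bayes accuracy tending to $\Phi(z)$, and $I\to2z\varphi(z)$. Moreover,*
$$\lim_{n\to\infty}n\sup_{P,Q}\big[\mathrm{TV}(P^{n+1},Q^{n+1})-\mathrm{TV}(P^n,Q^n)\big]=c.$$

*(b) For each $\tau\in(1-c,1)$ and all sufficiently large $k$, some model (3) has $\frac{\partial}{\partial\tau}\Delta\mathcal P<0$ at $\tau$. Consequently,*
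$$\lim_{k\to\infty}\tau_k=1-\sqrt{2/(\pi e)}=0.516058\ldots$$

*(The proof is in the Supplements.)*

Part (a) shows that the bound in Theorem 1(c) is attained for every $z$. It also shows that $c$ cannot be lowered in Theorem 1(a) or 1(b).

### 4.2 Revisiting the Gaussian Model

Define $\tau_k^{\mathrm G}$ like $\tau_k$, but over the models $x_i\sim\mathcal N(\lambda y,\sigma^2)$ with $\lambda,\sigma>0$.

**Theorem 4. (The Gaussian Limit)** *We have $\lim_{k\to\infty}\tau_k^{\mathrm G}=1-c/2=0.758029\ldots$*

*(The proof is in the Supplements.)*

Thus, for large $k$, the range $[0,0.9]$ observed in [1] cannot hold at all signal strengths. It fails when $\lambda/\sigma$ is a suitable multiple of $k^{-1/2}$.

### 4.3 Isolating the Role of the Empty Mask

Theorem 1 does not involve dropout. The dropout thresholds, however, depend on the convention of [1] for the empty mask. If that mask is scored as a fair guess, the right side of (1) becomes $d-\tilde I/\rho$. By (9) below, the models (3) make this negative at any fixed $\tau<1$ once $k$ is large. Under that scoring, no fixed range of positive length is valid for all large $k$.

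## 5 Conclusion

For balanced labels and conditionally independent features, we found the optimal constant in a bound on total leave-one-out importance. With the scoring of [1], this constant determines the large-$k$ limit of the feature dropout theorem. The endpoint $\frac12$, originally proved for Gaussian features, is within $0.017$ of the limiting distribution-free endpoint. Our results concern optimal population accuracy and do not address training dynamics. We have not determined $\tau_k$ for fixed $k$, or the sharp constant for imbalanced labels.

---

# Supplements

## Proofs

Throughout, we write $\psi=\theta(1-\theta)=\frac14-(\theta-\frac12)^2$.

### Preliminary Lemmas for Theorem 1

We first interpolate the two probabilities $p,q>0$ of a single outcome. Put
$$\ell=\ln\frac pq,\qquad \mu=\frac{pq\,\ell}{p-q},\qquad \kappa=p+q-2\mu,$$
with $\mu=p$ if $p=q$. For $\theta\in\mathbb R$, define
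$$U(\theta)=q(1-\theta)^2+2\mu\psi+p\theta^2=q+(p-q)\theta-\kappa\psi.$$

**Lemma 2.**

*(i) $U>0$ on $\mathbb R$. If $p\ne q$, then $0<\kappa\le|p-q|$. The minimizer $\theta_0$ of $U$ satisfies $\theta_0\le0$ if $p>q$, and $\theta_0\ge1$ if $p<q$.*

*(ii) Let $V(\theta)$ equal $U(\max\{\theta,\theta_0\})$ if $p>q$, $U(\min\{\theta,\theta_0\})$ if $p<q$, and $p$ if $p=q$. There is $\gamma\ge0$ such that $V(\theta)\ge q\,e^{\ell\theta+\gamma\psi}$ for all $\theta\in\mathbb R$.*

*(iii) For fixed $\theta$, the ratio $U'(\theta)/U(\theta)$ depends only on $L=p/q$. It is nondecreasing on $L>0$ if $0<\theta\le1$, and on $L\ge1$ if $\theta>1$.*

*Proof.* If $p=q$, then $U$ is constant and (i) and (ii) are immediate. Assume $p\ne q$ in those two parts.

(i) The logarithmic mean satisfies $\sqrt{pq}<(p-q)/\ell<(p+q)/2$. Hence $\min\{p,q\}<\mu<\sqrt{pq}$. So $U$ is a positive definite quadratic form in $(1-\theta,\theta)$, and $0<\kappa\le|p-q|$. Finally, $\theta_0=\frac12-\frac{p-q}{2\kappa}$.

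(ii) Take $\gamma=\ell\,\frac{p+q}{p-q}-2$, which is positive, and let $H=\ln(U/q)-\ell\theta-\gamma\psi$. Then $H(0)=H(1)=0$, and
$$H'(0)=\frac{2\mu}{q}-2-\ell-\gamma=0,\qquad H'(1)=2-\frac{2\mu}{p}-\ell+\gamma=0.$$
By Rolle's theorem, $H'$ also vanishes at some $\xi\in(0,1)$. The function $UH'=U'-U\cdot(\ell+\gamma(1-2\theta))$ is a cubic with leading coefficient $2\gamma\kappa>0$. Therefore
$$UH'=2\gamma\kappa\,\theta(\theta-\xi)(\theta-1).$$
It follows that $H$ attains its global minimum at $0$ and $1$, so $U\ge qe^{\ell\theta+\gamma\psi}$ everywhere.

If $p>q$, this exponential increases on $(-\infty,0]$. For $\theta<\theta_0\le0$, it is therefore at most $U(\theta_0)=V(\theta)$. The case $p<q$ is symmetric.

(iii) Write
$$B(L)=\frac\mu q=\int_0^1\frac{L\,dt}{t+(1-t)L}.$$
This function is increasing and concave, with $B(0+)=0$, $B(1)=1$ and $B'(1)=\frac12$. With $s=1-1/\theta$, we have $U/q=\theta^2(s^2-2Bs+L)$, so
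$$\frac{U'}{U}=\frac2\theta+\frac{2}{\theta^2}\cdot\frac{s-B}{s^2-2Bs+L}.$$
The derivative of the last fraction in $L$ has the sign of
$$N(s)=B-LB'-s+B's^2.$$
If $0<\theta\le1$, then $s\le0$, and $N(s)\ge B-LB'\ge0$ by concavity. If $\theta>1$ and $L\ge1$, then $0<s<1$ and $B'\le\frac12$. In that case $N$ decreases on $[0,1]$, and $N(s)\ge N(1)=B-1-(L-1)B'\ge0$, again by concavity. ∎

Next, we assemble these interpolants into a path. Let $P\ne Q$ be strictly positive distributions on a finite alphabet. For each symbol $a$, apply Lemma 2 to $(P(a),Q(a))$ to obtain $\ell_a,\kappa_a,\gamma_a,U_a,V_a$, and the minimizer $\theta_a$ when $\ell_a\neq0$. We call $\ell_a$ the *score* of $a$. Put
$$\Gamma=\sum_a\kappa_a,\qquad Z(\theta)=\sum_aU_a(\theta)=1-\Gamma\psi,\qquad w_\Gamma(\theta)=\big(1-\Gamma(\tfrac12-\psi)\big)_+.$$
By Lemma 2(i), $Z>0$ and $0<\Gamma\le2\,\mathrm{TV}(P,Q)<2$.

Define $R_\theta(a)=V_a(\theta)/Z(\theta)$. Since $V_a\le U_a$, these masses sum to at most one, with equality for $\theta\in[0,1]$. Place the remaining mass on an extra symbol, with score $+\infty$ if $\theta>1$ and $-\infty$ if $\theta<0$. Then $R_0=Q$ and $R_1=P$. Since $1/Z\ge e^{\Gamma\psi}$, every original symbol satisfies
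$$R_\theta(a)\ge Q(a)\,e^{\ell_a\theta+(\gamma_a+\Gamma)\psi}.\tag{4}$$

**Lemma 3.** *Fix $t\in\mathbb R$. Let $K(\theta)=R_\theta(\text{score}>t)$, $\delta=K(1)-K(0)$, and $W=Z^2K'$. For $\theta\notin\{0,1\}$,*
$$W(\theta)\ge0,\qquad W(\theta)+W(1-\theta)\ge2\delta\,w_\Gamma(\theta).$$

*Proof.* All masses are continuously differentiable in $\theta$. The construction is symmetric under exchanging $P$ with $Q$, replacing $\theta$ by $1-\theta$, and negating the scores. Let $E_a=U_a-V_a$ and $v=\theta-\frac12$, so that $Z=1-\Gamma/4+\Gamma v^2$.

*Step 1: the excess mass.* For $\theta>1$, $E_a$ vanishes unless $\ell_a<0$ and $\theta>\theta_a\ge1$. In that case $E_a=\kappa_a(\theta-\theta_a)^2$, and
$$\frac{E_a'}{E_a}=\frac{2}{\theta-\theta_a}\ge\frac2v\ge\frac{Z'}{Z}.$$
Hence $E_a/Z$ is nondecreasing on $\theta>1$. By symmetry, it is nonincreasing on $\theta<0$.

*Step 2: monotonicity.* We claim that if the mass of a symbol has positive derivative, then every symbol of higher score has nonnegative derivative. Since the derivatives sum to zero, this implies $K'\ge0$.

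For $0<\theta<1$, the derivative of $R_\theta(a)$ has the sign of $U_a'/U_a-Z'/Z$, and the claim follows from Lemma 2(iii).

For $\theta>1$, symbols with $\ell_a\le0$ have nonpositive derivative, because $V_a$ is nonincreasing and $Z$ is increasing. Symbols with $0<\ell_a<\infty$ have $V_a=U_a$, so Lemma 2(iii) applies among them. The extra symbol has mass $\sum_aE_a/Z$, whose derivative is nonnegative by Step 1. The case $\theta<0$ follows by symmetry.

*Step 3: the lower bound.* Let $A=\sum_{\ell_a>t}U_a$, summed over original symbols. Then
$$K-\frac AZ=\begin{cases}\sum_{\ell_a\le t}E_a/Z,&\theta>1,\\ 0,&0\le\theta\le1,\\ -\sum_{\ell_a>t}E_a/Z,&\theta<0.\end{cases}$$
By Step 1, $K'\ge(A/Z)'$. Since $A$ is quadratic and $A(1)-A(0)=\delta$, we can write $A=A_0+\delta v+A_2v^2$. Therefore
$$W\ge A'Z-AZ'=\delta\Big(1-\frac\Gamma4-\Gamma v^2\Big)+2v\Big(A_2\Big(1-\frac\Gamma4\Big)-\Gamma A_0\Big).$$
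Adding the inequalities at $v$ and $-v$ cancels the last term. Since $\frac14+v^2=\frac12-\psi$, and since $W\ge0$ and $\delta\ge0$ by Step 2, the result follows. ∎

The last lemma shows that a bound on the symmetric part of $W$ is enough.

**Lemma 4.** *Let $w\ge0$ be measurable, bounded, compactly supported, positive on $(0,1)$, and symmetric about $\frac12$. Put $G(\gamma)=\int_{\mathbb R}e^{\gamma\psi}w\,d\theta$. Suppose that $W\ge0$ and $W(\theta)+W(1-\theta)\ge2w(\theta)$ almost everywhere. Then, for all $S\in\mathbb R$ and $\gamma\ge\gamma_0\ge0$,*
$$\int_{\mathbb R}e^{S\theta+\gamma\psi}\,W\,d\theta\ \ge\ \min\{1,e^S\}\,\min_{\gamma'\ge\gamma_0}G(\gamma').$$

*Proof.* Multiplying $W$ by a symmetric function with values in $[0,1]$, we may assume that $W(\theta)+W(1-\theta)=2w(\theta)$.

The function $G$ is smooth and tends to infinity, so it has a minimizer $\gamma_*$ on $[\gamma_0,\infty)$. Whether $\gamma_*$ is interior or equals $\gamma_0$, we have
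$$G'(\gamma_*)\ge0,\qquad(\gamma-\gamma_*)\,G'(\gamma_*)\ge0.$$

By symmetry, $e^{\gamma_*\psi}W/G(\gamma_*)$ is a probability density, and under it $\mathbb E\psi=G'(\gamma_*)/G(\gamma_*)\ge0$. Thus $\mathbb E\theta\ge\mathbb E\theta^2\ge(\mathbb E\theta)^2$, which forces $\mathbb E\theta\in[0,1]$. By Jensen's inequality, the integral is at least
$$G(\gamma_*)\exp\big(S\,\mathbb E\theta+(\gamma-\gamma_*)\,\mathbb E\psi\big)\ge G(\gamma_*)\min\{1,e^S\}.\qquad∎$$

### Proof for Theorem 1

*Reduction.* Each $D(T)$ is the supremum of its values over finite quantizations of the features, and refining a quantization cannot decrease it. On finite alphabets, it is continuous in the probabilities. We can therefore approximate all the $D(T)$ simultaneously by a model with finite alphabets and strictly positive probabilities, keeping identical features identical. Features with $P_i=Q_i$ can be deleted. We assume from now on that these reductions have been made.

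*Bounding one importance.* Fix $i$, and let $\omega$ range over the outcomes of the other features. Write $P(\omega),Q(\omega)$ for its two probabilities, and $S=\ln(P(\omega)/Q(\omega))$. Let $C_\omega$ be the event that feature $i$ has score greater than $-S$, and put $\delta_\omega=P_i(C_\omega)-Q_i(C_\omega)$. The likelihood-ratio test attains the total variation, so
$$g_i=\sum_\omega\Big[P(\omega)P_i(C_\omega)-Q(\omega)Q_i(C_\omega)-(P(\omega)-Q(\omega))_+\Big].$$
If $P(\omega)\le Q(\omega)$, the bracket is at most $P(\omega)\delta_\omega$. Otherwise it equals $Q(\omega)Q_i(C_\omega^c)-P(\omega)P_i(C_\omega^c)$, which is at most $Q(\omega)\delta_\omega$. Hence
$$g_i\le\sum_\omega\min\{P(\omega),Q(\omega)\}\,\delta_\omega.\tag{5}$$

*Following the path.* Let $R^i_\theta,\Gamma_i,Z_i$ be the objects constructed above for feature $i$. Let $F(\theta)$ be the probability that the total score is positive under $\bigotimes_iR^i_\theta$. This is well defined, since the scores $+\infty$ and $-\infty$ never occur at the same $\theta$. The function $F$ is continuous, and $F(1)-F(0)=D([k])$.

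Put $K_{i,\omega}(\theta)=R^i_\theta(\text{score}>-S)$ and $R_\theta^{-i}=\bigotimes_{j\ne i}R_\theta^j$. For $\theta\notin\{0,1\}$, the product rule gives
$$F'=\sum_iF_i,\qquad F_i(\theta)=\sum_\omega R_\theta^{-i}(\omega)\,K_{i,\omega}'(\theta)\ge0.$$
Outcomes $\omega$ containing an extra symbol are omitted. They fix the sign of the total score and so contribute zero. Since $0\le F\le1$,
$$\sum_i\int_{\mathbb R}F_i\,d\theta\le1.\tag{6}$$

We bound each integral in two ways. First, (4) gives $R_\theta^{-i}(\omega)\ge\min\{P(\omega),Q(\omega)\}$ for $\theta\in[0,1]$. Together with (5), this yields $\int F_i\ge g_i$.

Second, let $W=Z_i^2K'_{i,\omega}$. By (4) and $Z_i^{-2}\ge e^{2\Gamma_i\psi}$,
$$R_\theta^{-i}(\omega)\,K'_{i,\omega}(\theta)\ge Q(\omega)\,e^{S\theta+\gamma\psi}\,W(\theta)$$
for some $\gamma\ge\Gamma_i+\sum_{j=1}^k\Gamma_j$ that does not depend on $\theta$. When $\delta_\omega>0$, Lemma 3 allows us to apply Lemma 4 to $W/\delta_\omega$ and $w_{\Gamma_i}$. Sum over $\omega$ and use (5). With $G_\Gamma(\gamma)=\int e^{\gamma\psi}w_\Gamma\,d\theta$, the two bounds give
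$$\int_{\mathbb R}F_i\,d\theta\ge g_i\max\{1,M_i\},\qquad M_i=\min_{\gamma\ge\Gamma_i+\sum_j\Gamma_j}G_{\Gamma_i}(\gamma).\tag{7}$$

Dropping the positive part in $w_\Gamma$ leaves a Gaussian integral. For $s>0$, it gives
$$c\,G_\Gamma(2s)\ge r(s)\Big(1-\frac\Gamma4-\frac{\Gamma}{4s}\Big),\qquad r(s)=\frac{e^{(s-1)/2}}{\sqrt s}\ge1.\tag{8}$$

*Part (a).* Write $\Gamma=\Gamma_i$, so that $\Gamma\le2d$. By (6) and (7), it suffices to show that $\max\{1,M_i\}\ge1/(c+\Gamma/2)$. This is clear if $\Gamma/2\ge1-c$. Otherwise, we show that the right side of (8) is at least $c/(c+\Gamma/2)$ for every $s\ge\Gamma$.

If $s\ge1$, that side is at least $1-\Gamma/2$. This suffices because
$$\Big(1-\frac\Gamma2\Big)\Big(c+\frac\Gamma2\Big)=c+\frac\Gamma2\Big(1-c-\frac\Gamma2\Big)\ge c.$$

If $\Gamma\le s<1$, put $u=1-s$. The function $(1+\Gamma)\big(1-\frac\Gamma4-\frac\Gamma{4s}\big)$ is concave in $\Gamma\in[0,s]$. Its endpoint values are $1$ and $1-u^2/4$, so it is at least $1-u^2/4$. Also,
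$$\ln r(s)=\sum_{j\ge2}\frac{u^j}{2j}\ge\sum_{j\ge1}\frac{u^{2j}}{4j}\ge-\ln\Big(1-\frac{u^2}4\Big).$$
The right side of (8) is therefore at least $1/(1+\Gamma)$. This is at least $c/(c+\Gamma/2)$ because $c<\frac12$.

*Part (b).* Take $k=n+1$ identical features, with common values $g$, $\Gamma$ and $M$. If $k=2$, then
$$1-D([2])=\sum_{a,a'}\min\{P(a)P(a'),Q(a)Q(a')\}\ge(1-d)^2,$$
so $g\le d(1-d)\le\frac14<c$.

Let $k\ge3$. By (6) and (7), $kgM\le1$, so it suffices to prove $cM\ge1-1/k$. The minimum defining $M$ is over $\gamma=2s\ge(k+1)\Gamma$, and $\Gamma\le2$. Hence (8) gives
$$c\,G_\Gamma(2s)\ge f(s):=r(s)\Big(1-\frac{1+\min\{s,k+1\}}{2(k+1)}\Big).$$
For $s\le1+2/k$, the second factor is at least $1-1/k$. For $1+2/k<s<k+1$, the derivative $f'(s)$ has the sign of
$$(s-1)(2k+1-s)-2s.$$
This concave quadratic has endpoint values $2(k^2-2k-2)/k^2$ and $k^2-2k-2$. Both are positive for $k\ge3$, so $f$ increases on this interval. For $s\ge k+1$, $f$ increases because $r$ does. Thus $f\ge1-1/k$ everywhere.

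*Part (c).* Define $\Psi$ on $[0,1]$ by $\Psi(2\Phi(u)-1)=2u\varphi(u)$ for $u\ge0$, and $\Psi(1)=0$. Its derivative at $2\Phi(u)-1$ is $1-u^2$, so it is strictly concave. It vanishes at both endpoints. Its tangent at $2\Phi(z)-1$ therefore has the form $\Lambda(x)=b_1x+b_0(1-x)$, with $b_0,b_1>0$ and $\Lambda\ge\Psi$.

Let $b(\theta)$ equal $b_1$ on $[0,1]$ and $b_0$ elsewhere. Then $\int bF'\le\Lambda(D([k]))$. Repeat the second bound leading to (7), applying Lemma 4 to $bW/\delta_\omega$ and $b\,w_{2d}$ with $\gamma_0=0$. This is valid because $b$ is symmetric and $w_{\Gamma_i}\ge w_{2d}$. We obtain
$$I\cdot\min_{\gamma\ge0}\int b\,e^{\gamma\psi}w_{2d}\,d\theta\ \le\ \Lambda(D([k])).$$
The right side tends to $2z\varphi(z)$. It remains to show that the minimum has lower limit at least $1$.

As $d\downarrow0$, the integral increases to $\int be^{\gamma\psi}d\theta$. This limit is infinite at $\gamma=0$. At $\gamma=2u^2$ with $u>0$, it equals
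$$\frac{\Lambda(2\Phi(u)-1)}{2u\varphi(u)}\ge1.$$
Fix $\varepsilon>0$. The sets of $\gamma\ge0$ on which the integral is at most $1-\varepsilon$ are compact, shrink as $d\downarrow0$, and have empty intersection. They are therefore empty for small $d$. ∎

### Proof for Theorem 3

Let $\pi_m(x)=e^{-x}x^m/m!$. Fix $m\ge1$, $\rho\in(0,1]$, and $\alpha>\beta>0$ with $\pi_m(\alpha)<\pi_m(\beta)$. In model (3), $d=(\alpha-\beta)/(\rho k)\to0$. We first show that, after masking at rate $1-\rho$,
$$\liminf_{k\to\infty}\tilde I\ \ge\ \alpha\pi_m(\alpha)-\beta\pi_m(\beta).\tag{9}$$

Let $\tilde P,\tilde Q$ be the laws of one masked feature, so that $\tilde P(1)=\alpha/k$ and $\tilde Q(1)=\beta/k$. Let $\omega$ range over the outcomes of the other $k-1$ masked features, with probabilities $P(\omega),Q(\omega)$. Then
$$\frac{\tilde I}{k}=\sum_\omega\Big[\sum_a\big(P(\omega)\tilde P(a)-Q(\omega)\tilde Q(a)\big)_+-\big(P(\omega)-Q(\omega)\big)_+\Big],$$
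and every bracket is nonnegative. Let $\mathcal E$ be the set of $\omega$ that contain exactly $m$ ones and satisfy $P(\omega)\le Q(\omega)$. Keeping only $\omega\in\mathcal E$ and $a=1$ gives $\tilde I\ge\alpha P(\mathcal E)-\beta Q(\mathcal E)$.

An outcome with $m$ ones and $N_0$ zeros has likelihood ratio
$$\Big(\frac\alpha\beta\Big)^m\Big(\frac{\rho-\alpha/k}{\rho-\beta/k}\Big)^{N_0}.$$
Under both labels, $N_0/k\to\rho$ in probability. This expression therefore tends in probability to $\pi_m(\alpha)/\pi_m(\beta)<1$. By the Poisson limit theorem, $P(\mathcal E)\to\pi_m(\alpha)$ and $Q(\mathcal E)\to\pi_m(\beta)$. This proves (9).

Now fix $z>0$. For $m>z^2$, put $\beta_m=m-z\sqrt m$, and let $\alpha_m^0>m$ solve $\pi_m(\alpha_m^0)=\pi_m(\beta_m)$. Stirling's formula gives $\sqrt m\,\pi_m(m+u\sqrt m)\to\varphi(u)$ for each $u$. Since $\pi_m$ decreases on $(m,\infty)$, it follows that $(\alpha_m^0-m)/\sqrt m\to z$. Hence
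$$(\alpha_m^0-\beta_m)\,\pi_m(\beta_m)\to2z\varphi(z).$$

By continuity, we can choose $\alpha_m\in(\alpha_m^0,\alpha_m^0+1)$ close enough to $\alpha_m^0$ that
$$\pi_m(\alpha_m)<\pi_m(\beta_m),\qquad\pi_{m+1}(\alpha_m)>\pi_{m+1}(\beta_m),$$
and the right side of (9) still tends to $2z\varphi(z)$ as $m\to\infty$.

*Part (a).* Take $\rho=1$, so that $\tilde I=I$. As $k\to\infty$, $D([k])$ tends to the distance between the two Poisson laws. By the last two inequalities, this distance is
$$\mathbb P(\mathrm{Poi}(\alpha_m)>m)-\mathbb P(\mathrm{Poi}(\beta_m)>m).$$
By the central limit theorem, it tends to $2\Phi(z)-1$ as $m\to\infty$. Letting $k$ grow sufficiently fast with $m$ gives the required sequence. The matching upper limit for $I$ comes from Theorem 1(c).

For identical features, $I=k\,[\mathrm{TV}(P^k,Q^k)-\mathrm{TV}(P^{k-1},Q^{k-1})]$. So (9) with $z=1$, followed by $m\to\infty$, bounds the lower limit in the second statement from below by $c$. Theorem 1(b) supplies the upper bound.

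*Part (b).* Let $\rho=1-\tau<c$ and $z=1$. Fix $m$ large enough that the right side of (9) exceeds $\rho$. Since $d\to0$, (1) is negative for all large $k$. Hence $\limsup\tau_k\le1-c$.

Conversely, for fixed $t<1-c$, the right side of (2) is positive on $[0,t]$ for all large $k$. Hence $\liminf\tau_k\ge1-c$. ∎

### Proof for Theorem 4

Let $a=\lambda/\sigma$. The distance for $j$ features is $D_j=2\Phi(a\sqrt j)-1$. As a function of real $j>0$, it has derivative
$$\frac{a\sqrt j\,\varphi(a\sqrt j)}{j}\le\frac{c}{2j}.$$
By the proof of Lemma 1, $\tilde I=\mathbb E[N(D_N-D_{N-1})]$, where $N\sim\mathrm{Bin}(k,\rho)$ and the term at $N=0$ is zero.

The quantity in brackets is at most $1$ for $N=1$, and at most $\frac c2\cdot\frac N{N-1}$ for $N\ge2$. In all cases, it is at most $\frac c2+\frac2{N+1}$. Since $\mathbb E\frac1{N+1}\le\frac1{k\rho}$, (1) gives
$$2\,\frac{\partial}{\partial\tau}\Delta\mathcal P\ge1-\frac{c}{2\rho}-\frac{2}{k\rho^2}-k\tau^{k-1}.$$
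For fixed $t<1-c/2$ and large $k$, this is positive on $[0,t]$ for every $a$.

Conversely, fix $0<\rho<c/2$ and take $a=(k\rho)^{-1/2}$. Then $d\to0$, and $a\sqrt N\to1$ in probability. The mean value theorem and bounded convergence give $\tilde I\to\varphi(1)=c/2$. Thus (1) tends to $1-c/(2\rho)<0$. ∎
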